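# The cost of delay in sketching asynchronous streams over sliding windows

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much extra space a sliding window sketch needs when its input arrives out of order. We consider all aggregates that are total functions of the multiset of values in the window. Streams have at most $n$ elements, integer timestamps up to $n$, and delay at most a known bound $D$. We show that any randomized $s$-bit sketch with error $\epsilon$ for synchronous streams of twice this size can be converted, as a black box, into a sketch for delayed streams. The new sketch has error $3\epsilon$ and takes $O(Ds^2+\log^2 n)$ bits at constant failure probability, however many elements are in transit. The original sketch need not be mergeable. We also show that the dependence on $D$ is optimal up to polylogarithmic factors. For every fixed accuracy, we construct a monotone aggregate that takes polylogarithmic space on synchronous streams, but needs $\Omega(D)$ bits under delay $D$ for any nontrivial accuracy. For every fixed $\gamma>0$, a variant has a synchronous approximation scheme with space polynomial in $1/\epsilon$ and $\log n$, and still needs $\Omega(D^{1-\gamma})$ bits.

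**Keywords** Data streams · Asynchronous streams · Sliding window · Bounded delay · Synchronizer · Lower bounds

## 1 Introduction

A node that monitors a network usually cares about recent data, and cannot afford to store all of it. Sliding window sketches address this need, but most of them assume that data is received in timestamp order. Xu, Tirthapura and Busch [20] observed that network delays break this assumption, and introduced sketches for *asynchronous* streams. For the sum, they bounded the extra space due to asynchrony by a factor of $O(1/\epsilon)$. Their work raises a general question: given an arbitrary sketch for ordered data, what does it cost to make it tolerate delays? We determine how this cost grows with the delay in the worst case.

**Delayed streams.** A stream is a sequence $(v_1,t_1),(v_2,t_2),\ldots$ of values and timestamps, listed in order of receipt. It has *size* $n$ if it has at most $n$ elements and its timestamps lie in $[n]=\{1,\ldots,n\}$. Many elements may share a timestamp. The stream has *delay* $D$ if $t_i-t_j\le D$ whenever $i<j$. This holds, for example, if every element is received within $D$ time units of its creation. A stream of delay 0 is *synchronous*.

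A query names a start time $b\in[n]$, which is not known in advance. Its *window* is the multiset of values received so far with timestamps at least $b$.

**Aggregates.** An *aggregate* is a function $f$, defined on every finite multiset of values, that takes values in a metric space with distance $d$. For additive error, $d(y,y')=|y-y'|$. For relative error, $d(y,y')=|\ln(y/y')|$, with zero at infinite distance from every positive number.

There are two obvious ways to handle a bounded delay. One is to buffer elements until they can be released in order, but the buffer may have to hold almost the whole stream. The other is to sketch each recent timestamp separately and combine the results, but this needs a merge operation that an arbitrary sketch does not have.

### 1.1 Contributions

The size of a sketch is the number of bits it keeps between arrivals. A sketch may toss coins, and the stream is fixed independently of them.

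**Definition 1** An $(\epsilon,\delta)$-sketch for $f$ on a class of streams is a sketch with the following property. For every stream in the class and every query with window $A$, its answer $Y$ satisfies $\Pr[d(Y,f(A))>\epsilon]\le\delta$.

#### 1.1.1 Synchronizer

Suppose $f$ has an $s$-bit $(\epsilon,\delta)$-sketch on synchronous streams of size $2n$, where $s\ge1$, $\epsilon\ge0$ and $0<\delta\le1/10$. For any given $D\ge1$, Sect. 2 builds a sketch with these guarantees.

- It is a $(3\epsilon,3\delta)$-sketch for $f$ on streams of size $n$ and delay $D$.
- It takes $O(Ds^2/\delta+\log^2 n)$ bits.
- It uses the original sketch as a black box, with $O(Ds/\delta)$ insertions per element and one call per query.

In particular, every synchronous approximation scheme with space polynomial in $1/\epsilon$ and $\log n$ yields a scheme for delay $D$ with space $D\cdot\mathrm{poly}(1/\epsilon,\log n)$.

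#### 1.1.2 Lower bound

Sections 3 and 4 show that the factor $D$ is necessary. Below, $D$ is a large power of two and $n=D^{O(1)}$. Answers have coordinates in $[0,1]$ and error is additive, so error $1/2$ is trivial. Both lower bounds hold for every error below $1/2$, at failure probability $1/3$.

- For every fixed $\epsilon>0$ and every $1\le m\le D$, some aggregate with $m$ coordinates has a synchronous $(\epsilon,1/10)$-sketch of $m\cdot\mathrm{polylog}\,D$ bits, and needs $\Omega(mD)$ bits under delay $D$. Delay can therefore multiply the space by nearly $D$.
- For every fixed $0<\gamma<1$, some real-valued aggregate has synchronous $(\epsilon,1/10)$-sketches of $(\epsilon^{-1}\log n)^{O(1/\gamma)}$ bits for *all* $\epsilon$, and needs $\Omega(D^{1-\gamma})$ bits under delay $D$.

These aggregates are monotone and involve no promise on the input. They are constructed for the proof, and we do not claim such bounds for familiar statistics.

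### 1.2 Related work

Datar et al. [8] introduced the exponential histogram for sums over synchronous windows. Braverman and Ostrovsky [4] extended the approach to a broad class of smooth functions. Both methods rely on ordered arrivals.

Xu et al. [20] gave randomized asynchronous sketches for the sum and the median. Busch and Tirthapura [5] gave a deterministic sketch for the sum, and Cormode et al. [7] treated quantiles and heavy hitters. Counting in an asynchronous window is a relative-error rank query on the timestamps. The quantile sketches of Gribelyuk et al. [11] and of Domes and Veselý [9] therefore solve it with nearly linear dependence on $1/\epsilon$. These results need no bound on the delay, but concern particular aggregates.

Tirthapura and Woodruff [19] gave a reduction that handles asynchronous windows for a family of aggregates including the frequency moments. It is the closest earlier general method. It tolerates unbounded delay, but needs composable sketches and growth conditions on the aggregate. Our synchronizer needs neither, and our lower bound shows that without some such assumption the dependence on the delay cannot be removed.

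Blank et al. [3] study streams in which each item carries its own expiration time, a model closely related to asynchronous windows. They give algorithms for counting, sampling, diameter and $k$-center.

Srivastava and Widom [17] handle bounded delay by buffering behind a heartbeat. Tangwongsan et al. [18] study the *time* needed for exact aggregation as a function of the disorder, with the window stored in full. Our concern is space.

We borrow several tools. Lemma 1 bounds a form of block sensitivity [15] by the standard augmented indexing argument [14]. The lower bound uses the hidden matching theorem of Gavinsky et al. [10]. Our aggregate bundles symbols using an expander, as in Alon et al. [1], and contains a checkable certificate, as in annotated streams [6]. Kaplan et al. [13] earlier separated streaming models by hiding information from a bounded memory. The word "synchronizer" is taken from Awerbuch [2].

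## 2 A synchronizer for bounded delay

Let $\mathcal A$ be the synchronous sketch assumed in Sect. 1.1.1.

### 2.1 Intuition

Suppose we replace each timestamp by the largest timestamp seen so far. The stream becomes synchronous, but some late elements are moved across the start $b$ of the window. If $b$ were known, we could discard those elements.

Since $b$ is unknown, we share the possible start times among several copies of $\mathcal A$. Each copy discards the elements that cross any start time assigned to it. The copy responsible for $b$ then counts no expired element, but it has also lost some elements of the window.

We arrange that the copies which could have been responsible for $b$ lose *disjoint* groups of elements. The existence of an $s$-bit sketch implies that at most $2s$ disjoint groups can each affect $f$ by much. A random assignment therefore gives $b$ to a copy whose loss is harmless.

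### 2.2 Formal description of the algorithm

Let $Q$ be the least power of two that is at least $2s/\delta$. The algorithm uses a random coloring $\chi:\{0,\ldots,n\}\to[Q]$, stored as the short seed described in Lemma 4. The *owner* of a start time $b$ is the copy of $\mathcal A$ with index $(b\bmod D,\ \chi(\lfloor b/D\rfloor))$.

**Procedure** *DelayInit*()

1. Start independent copies $\mathcal A_{r,c}$ of $\mathcal A$, for $0\le r<D$ and $c\in[Q]$.
2. Choose $\chi$, and set $\tau\leftarrow0$.

**Procedure** *DelayProcess*$(v,t)$

1. Set $\tau\leftarrow\max\{\tau,t\}$. The element is said to *cross* each integer $b$ with $t<b\le\tau$.
2. Insert $(v,\tau)$ into every copy that owns none of the start times crossed.

**Procedure** *DelayQuery*$(b)$

1. Query the owner of $b$ with start time $b$, and return its answer.

Since $\tau$ never decreases, each copy receives a synchronous stream.

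### 2.3 Correctness proof

We write $+$ and $-$ for the sum and difference of multisets.

**Definition 2** A submultiset $G$ of $A$ is *critical* if $d(f(A),f(A-G))>2\epsilon$.

**Lemma 1** *If $|A|\le n$, $G_1+\cdots+G_p\subseteq A$, and every $G_i$ is critical, then $p\le2s$.*

*Proof* Critical groups are nonempty, so $p\le n$. Choose $z\in\{0,1\}^p$ uniformly. For $i=1,\ldots,p$ in turn, give $\mathcal A$ the values of $G_i$ with timestamp $i$ if $z_i=1$. Let $S$ be the resulting state.

Given $S$ and $z_{i+1},\ldots,z_p$, we can continue the stream with the values
$$A-G_i-\sum_{j>i:\ z_j=1}G_j,$$
all with timestamp $p$, and query start time $i$. The whole stream is synchronous and has size $2n$. The window is $A$ if $z_i=1$, and $A-G_i$ otherwise. As $G_i$ is critical, the answer identifies $z_i$ with probability at least $9/10$.

By Fano's inequality, $H(z_i\mid S,z_{i+1},\ldots,z_p)$ is at most the binary entropy of $1/10$, which is below $1/2$. The chain rule gives $H(z\mid S)\le p/2$. Hence $s\ge I(z;S)\ge p/2$. ∎

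Now fix a stream of size $n$ and delay $D$, and a query $b$ with window $A$. Let $r=b\bmod D$. For $c\in[Q]$, let $G_c$ consist of the values of those window elements that were withheld from $\mathcal A_{r,c}$.

**Lemma 2** *We have $G_1+\cdots+G_Q\subseteq A$, and these groups do not depend on $c^*=\chi(\lfloor b/D\rfloor)$. In the stream received by the owner of $b$, the window with start time $b$ is $A-G_{c^*}$.*

*Proof* An element crosses at most $D$ consecutive integers, so it crosses at most one that is congruent to $r$ modulo $D$. It is thus withheld from at most one of $\mathcal A_{r,1},\ldots,\mathcal A_{r,Q}$.

If a window element crosses some $b'\equiv r$, then $b'>b$, and so $\lfloor b'/D\rfloor>\lfloor b/D\rfloor$. The groups therefore depend only on the colors of larger indices.

Finally, consider an element with true timestamp below $b$ and new timestamp at least $b$. It crosses $b$, so the owner of $b$ does not receive it. Every window element that the owner does receive has new timestamp at least $b$. ∎

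**Lemma 3** *If the colors are independent and uniform, the error of* DelayQuery$(b)$ *exceeds $3\epsilon$ with probability at most $2\delta$.*

*Proof* Fix all colors except $c^*$. By Lemmas 1 and 2, the groups are now fixed and at most $2s$ of them are critical. So $G_{c^*}$ is critical with probability at most $2s/Q\le\delta$.

For each fixed $\chi$, the owner receives a fixed synchronous stream. Its answer is within $\epsilon$ of $f(A-G_{c^*})$ except with probability $\delta$. The triangle inequality completes the proof. ∎

To store the coloring we use Nisan's generator [16]. For any $B$, $L$ and $\eta$, it produces $L$ bits from a seed of $O((B+\log(L/\eta))\log L)$ bits. No read-once branching program of width $2^B$ that reads these bits in order distinguishes them from uniform bits with advantage above $\eta$. Each output bit is computable in space linear in the seed length.

**Lemma 4** *The coloring can be generated from a seed of $O((s+\log(n/\delta))^2)$ bits, at the cost of adding $\delta$ to the failure probability in Lemma 3.*

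*Proof* Fix $c\in[Q]$ and the coins of $\mathcal A_{r,c}$. Consider the event that $c^*=c$ and this copy's answer is farther than $3\epsilon$ from $f(A)$.

Whether the copy receives an element depends on at most one color, that of the largest start time $b'\le\tau$ with $b'\equiv r$. This start time never decreases. A branching program with the stream built in can therefore decide the event while reading the colors once, in order. It remembers the state of the copy, the current color, and whether $c^*=c$.

Apply the generator with $B=s+O(\log Q)$, $L=(n+1)\log Q$ and $\eta=\delta/Q$. Then average over the coins and sum over $c$. ∎

**Theorem 1** *The algorithm is a $(3\epsilon,3\delta)$-sketch for $f$ on streams of size $n$ and delay $D$.*

*Proof* Combine Lemmas 3 and 4. ∎

### 2.4 Complexity

**Lemma 5** *The sketch takes $O(Ds^2/\delta+\log^2n)$ bits. An arrival causes $O(Ds/\delta)$ insertions and at most $D$ evaluations of $\chi$. A query causes one evaluation of $\chi$ and one query to $\mathcal A$.*

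*Proof* There are $DQ=O(Ds/\delta)$ copies of $s$ bits each. The seed and $\tau$ take $O(s^2+\log^2n+\log^2(1/\delta))$ bits. The operation counts can be read from the procedures. ∎

## 3 An aggregate that benefits from synchrony

This section defines an aggregate $f_{K,D}$ and sketches it on synchronous streams. Its parameters are $D=2^\ell$ and $K=2^h$, with $2\le K\le\sqrt D$.

### 3.1 Intuition

The stream contains *readings*, each with a position and a level in $[D]$. It also contains a threshold $\theta$. On well-formed inputs, the aggregate is the fraction of positions that have a reading of level at most $\theta$. If $\theta$ is known early, it suffices to sample positions. If $\theta$ comes last, a sampled position seems to need a timestamp for each of the $D$ levels.

We conceal a copy of $\theta$ in the readings. It can be recovered in two passes over any large set of positions, but not in one pass from left to right. For the exact start of a synchronous window to be hard to locate, the stream must visit many positions repeatedly, and this gives the sketch its two passes. A delayed stream can deliver all readings of nearby positions together, which allows only one.

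Further values, called *links*, certify that the concealed copy agrees with $\theta$. They let us define the aggregate on all inputs.

### 3.2 Formal description of the aggregate

Let $q=D^8$, and call the members of $[q]$ *addresses*. We need lists $\Gamma(1),\ldots,\Gamma(M)$ of $k=O(\log K)$ addresses each, with $M=D^{O(1)}$, such that

$$\text{any set of at most }0.95q\text{ addresses fully contains at most }M/K\text{ lists.}\tag{1}$$

Take a constant power of the Margulis expander on $q$ vertices whose nontrivial normalized eigenvalues are at most $1/40$ in absolute value [12, Sect. 8]. A random $t$-step walk stays inside a given set of density at most $0.95$ with probability at most $(0.95+1/40)^t$ [12, Theorem 3.6]. So the walks of $\lceil40\ln K\rceil$ steps satisfy (1).

Take a complete binary tree with leaves $1,\ldots,K$ from left to right. A *position* is a pair $j=(u,w)\in[K]\times[M]$, and there are $N=KM$ positions. Position $j$ belongs to leaf $u$ and *lists* the addresses in $\Gamma(w)$. For each of the $h$ internal nodes $\nu$ above $u$, we call $\nu$ an ancestor of $j$, and say that $j$ is *left* or *right* of $\nu$ according to the subtree containing $u$.

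Each address $a$ has two *slots*, $2\lceil a/4\rceil-1$ and $2\lceil a/4\rceil$. A slot belongs to at most four addresses. We identify $[D]$ with $\{0,1\}^\ell$ when using the bitwise sum $\oplus$.

There are three kinds of values, each of $O(\log^3D)$ bits. Each value *writes* contents into certain *cells*.

- A *reading* $(j,y,i)$ has a position $j$, a symbol $y$ and a level $i\in[D]$. It writes $y$ into the cell of $j$. The symbol has one field for each ancestor $\nu$ of $j$ and each address $a$ listed by $j$. This field lies in $\{0,1\}^\ell$ if $j$ is left of $\nu$, and in $[q]^2\times\{0,1\}^\ell$ otherwise.
- A *link* $(\nu,p,a,x)$ has an internal node $\nu$, a slot $p\in[q]$, an address $a$ and a string $x\in\{0,1\}^\ell$. It writes $(a,x)$ into the slot cell $(\nu,p)$, and $(p,x)$ into the address cell $(\nu,a)$.
- A *threshold* $\theta\in[D]$ writes $\theta$ into the threshold cell.

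In a multiset $A$, a cell is *empty*, *clean* or *dirty* if it receives zero, one, or several distinct contents.

**Definition 3** Position $j$ *watches* its own cell and the threshold cell. For each ancestor $\nu$ and listed address $a$, it also watches the address cell $(\nu,a)$ if it is left of $\nu$, and the two slot cells of $a$ at $\nu$ otherwise. It is *consistent* if all these cells are clean and each field $(\nu,a)$ of its symbol is as follows.

- If $j$ is left of $\nu$ and the address cell holds $(p,x)$, the field is $x$.
- If $j$ is right of $\nu$ and the slot cells hold $(a',x')$ and $(a'',x'')$, the field is $(a',a'',x'\oplus x''\oplus\theta)$.

Here $\theta$ is the content of the threshold cell. A *witness* for a consistent position is a reading in $A$ at that position with level at most $\theta$.

**Definition 4** Let $L_\nu$ be the number of distinct links at node $\nu$ in $A$, and let $\psi(x)=\min\{1,\max\{0,20(x-1)\}\}$. The *load* $\lambda_j$ is the maximum of $\psi(L_\nu/q)$ over the ancestors of $j$. Set $g_j=1$ if $j$ watches a dirty cell, or if $j$ is consistent and has a witness. Otherwise set $g_j=\lambda_j$. Define
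$$f_{K,D}(A)=\frac1N\sum_j g_j .$$

This aggregate is monotone. When values are added, loads do not fall and dirty cells stay dirty. A consistent position with a witness either remains so or comes to watch a dirty cell.

### 3.3 Formal description of the algorithm

Given $0<\epsilon<1$, let $\beta$ be the power of two with $\epsilon/14<\beta\le\epsilon/7$. Assume for now that $\epsilon\ge56/K$, so that $\beta\ge4/K$.

The first procedure tries to recover $\theta$ by two rounds of requests for symbols. It gives no output if a request goes unanswered.

**Procedure** *Decode*()

1. Choose a uniform pair of leaves $u<u'$ and a uniform address $a$. Let $\nu$ be the lowest common ancestor of the leaves.
2. (Round one.) Request the symbol of a uniform position of $u'$ among those listing $a$. Let its field $(\nu,a)$ be $(a',a'',x)$.
3. (Round two.) Independently request the symbols of a uniform position of $u$ listing $a'$ and a uniform position of $u$ listing $a''$. Let their fields $(\nu,a')$ and $(\nu,a'')$ be $x'$ and $x''$.
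4. Output $x\oplus x'\oplus x''$.

Number the elements in order of arrival. The next procedure starts just after arrival $c_0$, and looks for a witness at a *target* position $j$. Readings are stored with their timestamps.

**Procedure** *Run*$(j;j_1,j_2)$

1. Let $c_1$ be the first arrival after $c_0$ of a reading at $j_1$. Let $c_2$ be the first arrival after $c_1$ of a reading at $j_2$.
2. For $r=0,1$, keep a reading of least level among those at $j$ after $c_r$.
3. Execute *Decode* with fresh coins. Answer each request by the first reading at the requested position, using arrivals in $(c_0,c_1]$ for round one and in $(c_1,c_2]$ for round two.
4. If *Decode* outputs $\theta'$, keep the latest reading at $j$ after $c_2$ with level at most $\theta'$.

**Procedure** *Track*$(j)$

1. Choose positions $j_0,j_1,j_2$ independently and uniformly. Start *Run*$(j;j_1,j_2)$ with $c_0=0$, and call it the *main* run.
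2. After each reading at $j_0$, compare its symbol with that of the previous reading at $j_0$, if there is one. If they differ, the most recently started run becomes the main run. In either case, discard all runs except the main run, and then start a new run.

Let $\rho=\beta^8/(1024k^3)$. Let $\alpha$ be the smaller of $q$ and the least power of two that is at least $(40h/\beta)^2$. An *estimator* chooses a uniform position $j$ and maintains the following.

- For each cell watched by $j$, it keeps the two most recently written distinct contents, with their latest timestamps. These give the status of the cell in any window, and its content if it is clean.
- For each ancestor $\nu$, a pairwise independent hash function selects each link at $\nu$ with probability $\alpha/q$. The estimator keeps the $2\alpha$ most recently seen distinct selected links, with their latest timestamps.
- It runs $\lceil\rho^{-1}\ln(1/\beta)\rceil$ independent copies of *Track*$(j)$.

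At query time, let $X_\nu$ be the number of kept links at $\nu$ that lie in the window, and let $\hat\lambda=\max_\nu\psi(X_\nu/\alpha)$. The estimator returns $\hat g=1$ if $j$ watches a dirty cell, or if $j$ is consistent and some tracker holds a witness with a timestamp in the window. Otherwise it returns $\hat g=\hat\lambda$. The sketch returns the average of $3/\beta^2$ independent estimators.

If $\epsilon<56/K$, we replace the trackers by an array that holds the latest timestamp of each of the $D$ levels at $j$. This finds a witness whenever there is one.

### 3.4 Correctness proof

Fix a synchronous stream and a query. Its window $A$ consists of the arrivals after some index $e\ge0$. Cells, loads and witnesses now refer to $A$. Call $j$ *good* if it is consistent and $\lambda_j<1$, and write $y_j$ for the content of its cell. Lemmas 6 and 7 assume $\beta\ge4/K$.

**Lemma 6** *Let $S$ be a set of at least $\beta N$ good positions. If every request for a position $j\in S$ is answered by $y_j$, then* Decode *outputs $\theta$ with probability at least $\beta^5/(1024k^3)$.*

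*Proof* Call a leaf *dense* if at least $\beta M/2$ of its positions are in $S$. At least $\beta K/2\ge2$ leaves are dense. So $u$ and $u'$ are both dense with probability at least $\beta^2/8$. Assume that they are.

In a dense leaf, call an address *covered* if at least a $\beta/(4k)$ fraction of the leaf's positions that list it are in $S$. Each position lists at most $k$ addresses. So fewer than $\beta M/4$ positions of $S$ in the leaf list an uncovered address, and more than $\beta M/4\ge M/K$ list only covered ones. By (1), more than $0.95q$ addresses are covered. Let $F$ and $F'$ be the covered addresses of $u$ and $u'$.

There is a good position below $\nu$, so $L_\nu<1.05q$. Each address in $F$ has a clean address cell at $\nu$, and hence occurs in a link at $\nu$. Thus fewer than $0.1q$ links at $\nu$ have an address outside $F$. Their slots belong to fewer than $0.4q$ addresses. With probability more than $1/2$, the address $a$ lies in $F'$ and is none of these.

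In that case the two slot cells of $a$ are clean, and hold $(a',x')$ and $(a'',x'')$ with $a',a''\in F$. The address cells of $a'$ and $a''$ are clean, so they hold the same strings $x'$ and $x''$. Each of the three requests falls in $S$ with conditional probability at least $\beta/(4k)$. If all do, Definition 3 shows that the output is $\theta$. The overall probability is at least $(\beta^2/8)(1/2)(\beta/4k)^3$. ∎

The random choices of a tracker do not involve its target. Call these choices *successful* if the main run would hold a witness in the window for all but at most $4\beta N$ of the good targets that have one.

**Lemma 7** *The choices of a tracker are successful with probability at least $\rho$.*

*Proof* Let $\kappa=\beta N$, which is an integer. We may assume that more than $4\kappa$ positions are good.

For a good position $j'$, let $\phi(j')$ be the last arrival of a reading at $j'$ with symbol other than $y_{j'}$, or 0 if there is none. Then $\phi(j')\le e$. If $j_0$ is good, the main run at query time started at $c_0=\phi(j_0)$. With probability $\beta$, the position $j_0$ is among the $\kappa$ good positions with largest $\phi$, ties being broken in a fixed way. Assume this. Then at most $\kappa$ good positions have $\phi>c_0$.

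We now argue for $r=0$ and then for $r=1$, knowing that $c_r\le e$. Let $H_r$ be the set of good positions with a reading in $(c_r,e]$.

*Case I: $|H_r|\le4\kappa$.* For a good target outside $H_r$, the readings after $c_r$ are exactly its readings in the window. Step 2 of *Run* keeps a witness if there is one. The choices are successful, and we stop.

*Case II: $|H_r|>4\kappa$.* With probability $\beta$, the position $j_{r+1}$ is among the $\kappa$ members of $H_r$ whose first reading after $c_r$ comes latest. Assume this. Then $c_{r+1}\le e$, and all but at most $\kappa$ members of $H_r$ have a reading in $(c_r,c_{r+1}]$.

Suppose Case II occurs twice. Let $S$ consist of the members of $H_1$ that have $\phi\le c_0$ and have readings in both $(c_0,c_1]$ and $(c_1,c_2]$. Since $H_1\subseteq H_0$, we get $|S|\ge|H_1|-3\kappa>\kappa$. All requests for positions in $S$ are answered correctly.

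The identity of the main run and the set $S$ do not depend on the coins of *Decode*, so Lemma 6 applies. If $\theta'=\theta$, then, because $c_2\le e$, Step 4 keeps a witness for every good target that has one.

We imposed at most three conditions of probability $\beta$ before applying Lemma 6. The probability of success is thus at least $\beta^3\cdot\beta^5/(1024k^3)=\rho$. ∎

**Lemma 8** *For every $j$, $E|\hat\lambda-\lambda_j|\le\beta$.*

*Proof* Fix an ancestor $\nu$, and let $X$ count all distinct selected links at $\nu$ in the window. Then $X_\nu=\min\{X,2\alpha\}$, so $\psi(X_\nu/\alpha)=\psi(X/\alpha)$. If $\alpha=q$, there is no error.

Otherwise, suppose first that $L_\nu\le2q$. By pairwise independence, $X/\alpha$ has mean $L_\nu/q$ and variance at most $2/\alpha$. As $\psi$ is 20-Lipschitz, the expected error at $\nu$ is at most $20\sqrt{2/\alpha}\le\beta/h$.

If $L_\nu>2q$, apply this bound to a fixed set of $2q$ of the links. The other links can only move $\psi(X/\alpha)$ closer to the true value 1. Summing over the $h$ ancestors proves the lemma. ∎

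**Theorem 2** *For every $0<\epsilon<1$, the algorithm is an $(\epsilon,1/10)$-sketch for $f_{K,D}$ on synchronous streams.*

*Proof* Consider one estimator. We have $|\hat g-g_j|\le|\hat\lambda-\lambda_j|$, unless $j$ is good and has a witness that is not found. This exception is impossible when the array is used.

When trackers are used, Lemma 7 shows that none is successful with probability at most $\beta$. Otherwise, since $j$ is independent of their choices, the first successful tracker misses a good $j$ that has a witness with probability at most $4\beta$. With Lemma 8, this gives $|E[\hat g]-f_{K,D}(A)|\le6\beta$.

By Chebyshev's inequality, the average of $3/\beta^2$ estimators differs from $E[\hat g]$ by more than $\beta$ with probability at most $1/12$. Finally, $7\beta\le\epsilon$. ∎

### 3.5 Complexity

**Lemma 9** *On streams of size $n$, the sketch takes $(\epsilon^{-1}\log(nD))^{O(1)}$ bits if $\epsilon\ge56/K$. For smaller $\epsilon$, it takes at most $D$ times this bound.*

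*Proof* There are $O(\beta^{-2})$ estimators. Each stores $O(hk+h\alpha)$ records for cells and links, and $h$ hash functions of $O(\log D)$ bits. It also stores either $O(1)$ records for each of $O(k^3\beta^{-8}\log(1/\beta))$ trackers, or $D$ timestamps. A record takes $O(\log^3D+\log n)$ bits. ∎

## 4 Lower bound for delayed streams

For $1\le m\le D$, let $f^m_{K,D}$ be the following aggregate. Each value carries a tag in $[m]$. The answer has one coordinate per tag, obtained by applying $f_{K,D}$ to the values with that tag. The distance between answers is the largest difference in a coordinate.

Fix an $s$-bit $(\epsilon',1/3)$-sketch for this aggregate on streams of delay $D$, where $\epsilon'<1/2$.

**The input.** Make the following choices independently and uniformly: a threshold $\theta\in[D]$, a tag $g\in[m]$, and, for each internal node $\nu$, a table $T_\nu:[q]\to\{0,1\}^\ell$ and a permutation $\pi_\nu$ of $[q]$. The links at $\nu$ are
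$$(\nu,\ p,\ \pi_\nu(p),\ T_\nu(\pi_\nu(p))),\qquad p\in[q].$$
With $\theta$, these links determine for each position $j$ a unique symbol $y_j$ that makes it consistent. The fields for $\nu$ in positions left of $\nu$ depend only on $T_\nu$. Those in positions right of $\nu$ depend only on the pairs $(\pi_\nu(2p-1),\pi_\nu(2p))$ and the strings
$$U_\nu(p)=T_\nu(\pi_\nu(2p-1))\oplus T_\nu(\pi_\nu(2p))\oplus\theta,\qquad p\in[q/4].$$

Each leaf $u$ also has a bit matrix $z^u\in\{0,1\}^{[m]\times[D]}$. The stream has one phase per leaf, from left to right. For every $(g',i)$ with $z^u_{g',i}=1$ and every position $j$ of $u$, phase $u$ delivers the reading $(j,y_j,i)$ with tag $g'$ and timestamp $i$, in a fixed order. A final phase delivers the links and the threshold under every tag, with timestamp $D$. The query has start time $\theta$.

This stream has delay $D$ and size $n=D^{O(1)}$. No cell is dirty and all loads are zero. A reading in the window is a witness exactly when its level is $\theta$. So coordinate $g$ of the true answer is
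$$\frac1K\sum_{u=1}^K z^u_{g,\theta}.\tag{2}$$

Let $S_u$ be the state of the sketch after phase $u$, with $S_0$ the initial state. Let $V_u$ consist of $S_{u-1}$ and all symbols $y_j$ of leaf $u$. We first show that $V_u$ reveals almost nothing about $\theta$. Distance between random variables means total variation distance. We use the following case of a published theorem.

**Lemma 10** (Gavinsky et al. [10, Theorem 1]) *Let $X$ be uniform on a subset of $\{0,1\}^q$ of size at least $2^{q-c}$, where $c\ge1$. Let $P$ be an independent uniform sequence of $q/4$ disjoint pairs from $[q]$, and let $PX$ list the parities of $X$ on these pairs. Then $(P,PX)$ is within distance $O(c/\sqrt q)$ of $(P,Z)$, where $Z$ is an independent uniform string.*

Now let $X$ be uniform on $\{0,1\}^q$, and let $S$ be an $s$-bit function of $X$. Except with probability $1/q$, the preimage of $S$ has size at least $2^{q-s-\log q}$. Hence
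$$(S,P,PX)\text{ is within distance }O\big((s+\log q)/\sqrt q\big)\text{ of }(S,P,Z).\tag{3}$$

**Lemma 11** *Suppose $s\le D^2$, $D$ exceeds an absolute constant, and $z^1,\ldots,z^{u-1}$ are uniform and independent of each other and of the other choices. Then $(V_u,g,\theta)$ is within distance $1/(12K)$ of a triple in which $(g,\theta)$ is uniform and independent of the first component.*

*Proof* View each $T_\nu$ and $U_\nu$ as $\ell$ columns of bits. We replace the columns of the $U_\nu$ by fresh uniform columns, one at a time, and bound the effect of each replacement on $V_u$.

Consider a column at $\nu$, and let $u_\nu$ be the first leaf in the right subtree of $\nu$. If $u_\nu>u$, the column does not affect $V_u$. Otherwise, fix $g$, $\theta$, the matrices, the data of all other nodes, the other columns of $T_\nu$, the columns already replaced, and the coins used before phase $u_\nu$. Let $X$ be the remaining column of $T_\nu$, and let $P$ be the pairs given by $\pi_\nu$.

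The state $S_{u_\nu-1}$ is now a function of $X$ alone. None of the leaves $u_\nu,\ldots,u$ lies in the left subtree of $\nu$. So $V_u$ can be generated from this state, $P$, and the column of $U_\nu$ in question, with no further use of $X$. That column is $PX$ or its complement, according to a fixed bit of $\theta$. By (3), replacing it changes the distribution of $V_u$ by $O(D^{-2})$.

There are fewer than $K\ell$ replacements. After all of them, $V_u$ does not depend on $(g,\theta)$. The total distance is $O(K\ell/D^2)$, which is at most $1/(12K)$ for large $D$ because $K^2\le D$. ∎

Lemma 11 is not enough by itself, since the final phase reveals the tables and might unlock information held in the state. We therefore change the input one phase at a time.

For $0\le u\le K$ and $\sigma\in\{0,1\}$, define experiment $(u,\sigma)$ as follows. Set $z^{u'}_{g,\theta}=\sigma$ for every $u'>u$, and choose all other matrix entries independently and uniformly. Let $p(u,\sigma)$ be the probability that coordinate $g$ of the sketch's answer exceeds $1/2$.

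**Lemma 12** *Under the assumptions of Lemma 11 on $s$ and $D$, for $1\le u\le K$,*
$$|p(u,\sigma)-p(u-1,\sigma)|\le\sqrt{\frac{s}{mD}}+\frac1{12K}.$$

*Proof* Fix a value $V$ of $V_u$, and run phase $u$ with a uniform matrix $z^u$. Let $\zeta(V,g',i)$ be the distance between the distribution of $S_u$ and its distribution given $z^u_{g',i}=\sigma$. This distance is the same for both values of $\sigma$, so Pinsker's inequality gives $\zeta(V,g',i)^2\le I(z^u_{g',i};S_u)$.

The entries of $z^u$ are independent, so these $mD$ mutual informations sum to at most $s$. By the Cauchy–Schwarz inequality, for every $V$,
$$\frac1{mD}\sum_{g',i}\zeta(V,g',i)\le\sqrt{\frac{s}{mD}}.\tag{4}$$

Now condition on $g$, $\theta$, all tables and permutations, and $S_{u-1}$. These have the same joint distribution in the two experiments, and they determine $V_u$. The two conditional distributions of $S_u$ are at distance $\zeta(V_u,g,\theta)$. From $S_u$ onward, the experiments proceed by the same rule. Hence
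$$|p(u,\sigma)-p(u-1,\sigma)|\le E[\zeta(V_u,g,\theta)].$$
In both experiments the first $u-1$ matrices are uniform. Since $0\le\zeta\le1$, Lemma 11 and (4) give the claim. ∎

**Theorem 3** *Let $D$ exceed an absolute constant, and let $1\le m\le D$. There is $n=D^{O(1)}$ such that, for every $\epsilon'<1/2$, each $(\epsilon',1/3)$-sketch for $f^m_{K,D}$ on streams of size $n$ and delay $D$ takes at least $mD/(144K^2)$ bits.*

*Proof* We may assume $s\le D^2$. By (2), coordinate $g$ of the true answer in experiment $(0,\sigma)$ is $\sigma$. So $p(0,1)-p(0,0)\ge1/3$. Experiments $(K,0)$ and $(K,1)$ are identical. Applying Lemma 12 a total of $2K$ times gives
$$\frac13\le2K\sqrt{\frac{s}{mD}}+\frac16,$$
and the bound follows. ∎

Two choices of $K$ give the results of Sect. 1.1.2. In both corollaries, $D$ is a sufficiently large power of two, $n=D^{O(1)}$, and the lower bound is for $(\epsilon',1/3)$-sketches with any $\epsilon'<1/2$.

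**Corollary 1** *Fix $0<\epsilon<1$. For each $1\le m\le D$, some aggregate has an $(\epsilon,1/10)$-sketch of $m\cdot\mathrm{polylog}\,D$ bits on synchronous streams of size $2n$, and needs $\Omega(mD)$ bits on streams of size $n$ and delay $D$.*

*Proof* Take $f^m_{K,D}$, where $K$ is the least power of two that is at least $56/\epsilon$. For each tag, use the median of $O(1+\log m)$ independent copies of the sketch of Sect. 3. Apply Theorem 2, Lemma 9 and Theorem 3. ∎

For $m=1$ and $\epsilon<1/6$, the synchronizer gives this aggregate error $3\epsilon<1/2$ in $D\cdot\mathrm{polylog}\,D$ bits. The upper and lower bounds thus agree up to polylogarithmic factors.

**Corollary 2** *Fix $0<\gamma<1$. Some monotone aggregate with values in $[0,1]$ has, for every $0<\epsilon<1$, an $(\epsilon,1/10)$-sketch of $(\epsilon^{-1}\log n)^{O(1/\gamma)}$ bits on synchronous streams of size $2n$. It needs $\Omega(D^{1-\gamma})$ bits on streams of size $n$ and delay $D$.*

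*Proof* Take $f_{K,D}$, where $K$ is the least power of two that is at least $D^{\gamma/2}$. If $\epsilon<56/K$, then $D\le(56/\epsilon)^{2/\gamma}$. So both cases of Lemma 9 give the stated size. Theorem 3 with $m=1$ gives the lower bound. ∎

## 5 Conclusions

Any randomized timestamp window sketch for a total multiset aggregate can be made to tolerate a known delay $D$. The error triples, and the space grows linearly in $D$ regardless of the arrival rate. No smaller power of $D$ suffices in general, even for aggregates with synchronous approximation schemes.

Several questions remain. In terms of the synchronous size $s$, our upper bound is about $Ds^2$ and our lower bound is about $Ds$. We do not know whether the loss in accuracy is necessary, or whether a natural statistic shows the same dependence on $D$. It is also open whether a general randomized synchronizer exists for a few interleaved synchronous streams with unbounded delay between them.
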